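\documentclass[10pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\textbf{Yule's nonsense correlation for Ornstein-Uhlenbeck paths:\\ The optimal Type-II error over Gaussian couplings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-level tests of independence for two Ornstein-Uhlenbeck paths with known drift $\theta$, observed continuously on $[0,T]$. The alternative is that the paths are jointly Gaussian, with time-averaged correlation at least $r\in(0,1)$ in absolute value. We prove that the smallest worst-case Type-II error of any test is $\exp\{-(J(r)+o(1))\theta T\}$, with $J$ explicit. The tests of Douissi, Ernst and Viens, based on Yule's nonsense correlation and on its numerator, share an explicit worst-case exponent which is strictly smaller than $J(r)$. It is equivalent to $J(r)$ as $r\to0$, but stays bounded as $r\to1$, while $J(r)$ diverges. The proofs match a sharp Laplace inequality for Gaussian couplings with a mixture of random reflections. For $N$ Fourier modes of two stochastic heat equations, each pair of modes being correlated in the above sense, the optimal error is $\exp\{-(J(r)+o(1))T\sum_{k\le N}k^2\}$ as $T$, $N$, or both tend to infinity.
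\end{abstract}

\section{Introduction and Setup}

This paper has two aims. One is to find how fast the Type-II error of a test of independence between two Ornstein-Uhlenbeck (OU) paths can vanish, when the alternative says only that the paths are jointly Gaussian and correlated. The other is to measure against this limit the two tests that Douissi, Ernst and Viens \cite{DEV} build from Yule's nonsense correlation.

Let $\theta>0$ be known, let $W_1,W_2$ be standard Brownian motions, and let
\begin{equation}\label{OU}
dX_i(t)=-\theta X_i(t)\,dt+dW_i(t),\qquad X_i(0)=0,\qquad 0\le t\le T.
\end{equation}
With $\bar X_i=T^{-1}\int_0^TX_i(t)\,dt$, Yule's statistic is
\[
\rho(T)=\frac{Y_{12}}{\sqrt{Y_{11}Y_{22}}},\qquad Y_{ij}=\int_0^TX_i(t)X_j(t)\,dt-T\bar X_i\bar X_j .
\]
For independent Brownian paths it does not concentrate, and its variance was computed in \cite{ESW}. For OU paths it is consistent and asymptotically normal \cite{ERZ}. Speeds of normal approximation are given in \cite{DSV} under independence, and in \cite{EH} for AR(1) series. The paper \cite{DEV} considers the tests
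\begin{equation}\label{tests}
\varphi_{\rm cor}=\one\{\sqrt{\theta T}\,|\rho(T)|>q\},\qquad
\varphi_{\rm num}=\one\{2\theta^{3/2}|Y_{12}|>q\sqrt T\},
\end{equation}
where $q>0$ is a normal quantile. It models a correlation $r$ by
\begin{equation}\label{narrow}
W_2=rW_1+\sqrt{1-r^2}\,W_0,
\end{equation}
with $W_0$ a Brownian motion independent of $W_1$, and bounds the two Type-II errors by $CT^{-1/4}$ and $CT^{-1/2}\ln T$. For $N$ Fourier modes of two stochastic heat equations it obtains the $N$th powers of these rates, and leaves the regimes with $N\to\infty$ open.

How far can such bounds be improved? Under (\ref{narrow}) alone there is no limit valid for all tests: the quadratic covariation of the paths equals $rT$, so one can decide without error. That procedure relies on the infinitesimal structure of (\ref{narrow}). The tests (\ref{tests}) are designed to detect correlation between the paths, however it arises, and we pose the question for that property.

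A \emph{Gaussian coupling} is a jointly Gaussian law $\PP$ of $(X_1,X_2)$ under which each $X_i$ has the law given by (\ref{OU}). Its \emph{mean correlation} is the population version of $\rho(T)$,
\[
\bar\rho(\PP)=\E_\PP[Y_{12}]\big/\E_\PP[Y_{11}].
\]
For $r\in(0,1)$ we test
\begin{center}
$H_0$: $X_1$ and $X_2$ are independent (law $\PP_0$),

versus

$H_a$: the law belongs to $\mathcal A_T(r)=\{\text{Gaussian couplings with }|\bar\rho(\PP)|\ge r\}$.
\end{center}
This alternative contains (\ref{narrow}), and also allows lags and correlations that vary with time or frequency. We write $\mathcal A'_T(r)$ for the subclass in which, in addition, $\corr(X_1(t),X_2(t))\ge r$ for every $t\in[\ln T,T]$. A test is a measurable function $\varphi$ of the two paths with values in $[0,1]$. We fix a level $\alpha\in(0,1)$ and put
\[
\beta_T(\varphi,r)=\sup_{\PP\in\mathcal A_T(r)}\E_\PP[1-\varphi],\qquad
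\beta_T^*(r)=\inf_{\varphi:\ \E_0\varphi\le\alpha}\beta_T(\varphi,r).
\]

Let $f(\omega)=1/(1+\omega^2)$ and $b_r=\tan(\pi(1-r)/4)$. Let $\sigma_r(\omega)$ be $-1$ for $|\omega|<b_r$ and $+1$ otherwise. Define
\begin{equation}\label{J}
J(r)=\max_{\lambda\ge0}\frac1{4\pi}\int_\RR\big[\lambda rf-\ln\cosh(\lambda f)\big]d\omega,\qquad
J_Y(r)=\max_{0\le a\le1}\frac1{4\pi}\int_\RR\ln(1+a\sigma_rf)\,d\omega .
\end{equation}
Theorems \ref{main} and \ref{yule} state that, for fixed $\theta,r,\alpha,q$ and $T\to\infty$,
\[
\beta_T^*(r)=e^{-(J(r)+o(1))\theta T},\qquad
\beta_T(\varphi,r)=e^{-(J_Y(r)+o(1))\theta T}\quad\text{for }\varphi=\varphi_{\rm cor},\ \varphi_{\rm num}.
\]
Thus the polynomial bounds of \cite{DEV} improve to exponential ones, uniformly over $\mathcal A_T(r)$, and $J(r)$ is the limit of any such improvement. We always have $0<J_Y(r)<J(r)$. As $r\to0$ both exponents are equivalent to $r^2/4$, so Yule's statistic is nearly optimal among all tests for weak correlation. As $r\to1$, $J(r)$ grows like a multiple of $1/(1-r)$, while $J_Y(r)<(\sqrt2-1)/2$.

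The closest earlier work on the testing side is that of Zhang and Poor \cite{ZP} and Burnashev \cite{Bu} on minimax detection of Gaussian signals with uncertain covariance. They describe when a class of covariances can be replaced by one of its members without changing the error exponent. Our lower bound is of a different kind: every coupling used in it is singular with respect to $\PP_0$, and only their mixture is hard to detect. That mixtures can govern an exponent is known for arbitrarily varying sources \cite{FS}, and random cross-covariances are used in \cite{RISW} to bound separation rates for i.i.d.\ vectors. The recent papers \cite{Bo,YZ} study independence testing from one pair of paths for L\'evy, transformed fractional and ergodic processes; they concern consistency and limiting power. Large deviations under a single Gaussian law are treated in \cite{BD,BR} for quadratic functionals and in \cite{TZ} for the i.i.d.\ sample correlation, and Section \ref{secyule} uses the standard exponential tilting of that literature. We have not found the exponents (\ref{J}), or the inequality of Proposition \ref{laplace}, in earlier work. No estimate from \cite{DEV} is used below.

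Section \ref{elements} gathers the tools. Section \ref{deviations} proves the Laplace inequality and constructs the least favorable mixture. Section \ref{testing} derives the error exponents. Section \ref{future} lists open questions and treats the stochastic heat equation. Two deterministic lemmas are proved in the Appendix.

\section{Elements of the analysis of Gaussian couplings}\label{elements}

Constants $c,C>0$, and those implied by $O(\cdot)$, may depend on fixed parameters and fixed auxiliary functions. They never depend on $T$, on $t$, or on the coupling. Integrals without limits are over $\omega\in\RR$.

\begin{itemize}
\item \textbf{Scaling.} The processes $\sqrt\theta X_i(\cdot/\theta)$ solve (\ref{OU}) with drift $1$ on $[0,\theta T]$. This change preserves $\bar\rho$ and both tests (\ref{tests}). In this section, the next, and all proofs, we therefore take $\theta=1$.

\item \textbf{Couplings and contractions.} Let $\mathcal H=L^2([0,T])$. The path $X_i$ determines $W_i$, hence the Wiener integrals $W_i(g)$ for $g\in\mathcal H$. Gaussian couplings correspond one-to-one to operators $R$ on $\mathcal H$ with $\|R\|\le1$, through
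\[
\E_R[W_1(g)W_2(g')]=\langle g,Rg'\rangle .
\]
We write $\PP_R$ for the coupling. We have $X_i(t)=W_i(\psi_t)$ with $\psi_t(s)=e^{-(t-s)}\one_{[0,t]}(s)$, and
\begin{equation}\label{psi}
\|\psi_t\|^2\le\tfrac12,\qquad\|\psi_t-\psi_s\|^2\le2|t-s|,\qquad T\,\E[\bar X_i^2]\le1 .
\end{equation}

\item \textbf{Bilinear forms.} For a self-adjoint trace-class operator $A$ with eigenvalues $a_l$ and orthonormal eigenvectors $g_l$, put $Q_{ij}(A)=\sum_la_lW_i(g_l)W_j(g_l)$. This random variable is linear in $A$. Let $(Vg)(t)=\langle\psi_t,g\rangle$, let $\Pi$ be the orthogonal projection onto functions of mean zero, and let $K=V^*\Pi V$, with eigenvalues $\kappa_l$. Then
\[
Y_{ij}=Q_{ij}(K),\qquad\bar\rho(\PP_R)=\tr(KR)/\tr K,\qquad \tr K\le T/2 .
\]

\item \textbf{Fourier coefficients.} Put $\omega_n=2\pi n/T$ and $f_n=f(\omega_n)$. The functions $e_n(t)=T^{-1/2}(\cos\omega_nt+\sin\omega_nt)$, $n\in\mathbb Z$, form an orthonormal basis of $\mathcal H$. Define $K^\circ$ by $K^\circ e_n=f_ne_n$. For an integrable function $g$ of bounded variation,
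\begin{equation}\label{riemann}
\sum_ng(\omega_n)=\frac T{2\pi}\int g+O(1),
\end{equation}
the error being at most the total variation of $g$.

\item \textbf{Two facts about rotations.} If $u,v$ are independent standard Gaussian vectors in $\RR^m$, $m\ge3$, then $(|u|^2,|v|^2,\langle u,v\rangle)$ has the Wishart density \cite[Theorem 3.2.1]{Mu}
\begin{equation}\label{wishart}
w_m(x,y,z)=\frac{(xy-z^2)^{(m-3)/2}e^{-(x+y)/2}}{4\pi\,(m-2)!}\quad\text{on the cone }\{x,y>0,\ xy>z^2\}.
\end{equation}
If $U$ is uniform on the unit sphere of $\RR^m$ and $F$ is $2$-Lipschitz there, then $\PP(|F(U)-\E F(U)|>\delta)\le2e^{-cm\delta^2}$, with $c$ absolute \cite[Theorem 5.1.4]{Ve}.

\item \textbf{An entropy function.} For $|\gamma|<1$, set
\[
h(\gamma)=\tfrac12\big[(1+\gamma)\ln(1+\gamma)+(1-\gamma)\ln(1-\gamma)\big]=\max_{x\in\RR}(\gamma x-\ln\cosh x).
\]
The maximum is attained where $\tanh x=\gamma$.
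\end{itemize}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{spectral}
For all $T>0$ we have $0\le K\le I$, and $K-K^\circ$ has rank at most $4$ and norm at most $1$. Moreover:
\begin{enumerate}
\item[(i)] If $F$ is Lipschitz on $[0,1]$ and $F(0)=0$, then $\sum_lF(\kappa_l)=\frac T{2\pi}\int F(f)+O(1)$. In particular $\tr K=T/2+O(1)$.
\item[(ii)] If $\|R\|\le1$, then $|\tr(KR)-\sum_nf_n\langle e_n,Re_n\rangle|\le4$.
\item[(iii)] If $Re_n=\gamma(\omega_n)e_n$, where $\gamma:\RR\to[-1,1]$ is even and of bounded variation, then
\[
\langle\psi_t,R\psi_t\rangle=\frac1{2\pi}\int\gamma f+O(e^{-t}+T^{-1}),\qquad 0\le t\le T.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{exponents}
Let $r\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a unique $\lambda_r>0$ with $\int f\tanh(\lambda_rf)=\pi r$, and $J(r)=\frac1{4\pi}\int h(\tanh(\lambda_rf))$.
\item[(ii)] We have $\int\sigma_rf=\pi r$. The maximum defining $J_Y(r)$ is attained at a point $a_r\in(0,1)$, where $\int\sigma_rf/(1+a_r\sigma_rf)=0$. There is $\mu_r>0$ such that $\mu_rf-\artanh(a_rf)$ is nonzero with the sign of $\sigma_r$ whenever $|\omega|\ne b_r$.
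\item[(iii)] $J$ and $J_Y$ are continuous, and $0<J_Y(r)<J(r)\le\frac{\ln2}{2\pi}\tan\frac{\pi r}2$.
\item[(iv)] As $r\to0$, $J(r)\sim J_Y(r)\sim r^2/4$. As $r\to1$, $(1-r)J(r)$ has a finite positive limit. For all $r$, $J_Y(r)<(\sqrt2-1)/2$.
\end{enumerate}
\end{lemma}

\section{Deviations under $H_a$: a Laplace inequality and a least favorable mixture}\label{deviations}

\subsection{A Laplace inequality for all Gaussian couplings}

The following bound involves only the diagonal of the cross-covariance matrix. The other entries are arbitrary.

\begin{proposition}\label{laplace}
Let $(\xi_j,\eta_j)_j$ be a finite or countable jointly Gaussian family. Assume that the $\xi_j$ are i.i.d.\ $\mathcal N(0,1)$, and that so are the $\eta_j$. Put $c_j=\E[\xi_j\eta_j]$. For $x_j\ge0$ with $\sum_jx_j<\infty$,
\begin{equation}\label{lap}
\ln\E\exp\Big(-\frac12\sum_j\tanh(x_j)\,\xi_j\eta_j\Big)\le-\frac12\sum_j\big(c_jx_j-\ln\cosh x_j\big).
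\end{equation}
Equality holds if every $c_j$ is $1$ or $-1$.
\end{proposition}

\begin{proof}
By Fatou's lemma it suffices to prove (\ref{lap}) for a finite family. Write $\xi_j=\langle u_j,Z\rangle$ and $\eta_j=\langle v_j,Z\rangle$, with $Z$ a standard Gaussian vector. Each of the families $(u_j)$ and $(v_j)$ is orthonormal, and $\langle u_j,v_j\rangle=c_j$. Put $g_j=\tanh x_j$, $g=\max_jg_j<1$, and
\[
M_s=\frac12\sum_j\min(g_j,s)\,(u_jv_j^\top+v_ju_j^\top),\qquad0\le s\le g .
\]
The Cauchy-Schwarz and Bessel inequalities give
\[
|\langle z,M_sz\rangle|\le s\sum_j|\langle u_j,z\rangle\langle v_j,z\rangle|\le s|z|^2 .
\]
Hence $B_s=(I+M_s)^{-1}$ satisfies $(1+s)^{-1}I\le B_s\le(1-s)^{-1}I$. The left side of (\ref{lap}) equals $-\frac12\ln\det(I+M_g)$. Except at finitely many $s$,
\[
\frac d{ds}\ln\det(I+M_s)=\sum_{j:\ g_j>s}\langle u_j,B_sv_j\rangle .
\]
Since $|u_j\pm v_j|^2=2(1\pm c_j)$, polarization yields
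\[
\langle u_j,B_sv_j\rangle=\frac{\langle u_j+v_j,B_s(u_j+v_j)\rangle-\langle u_j-v_j,B_s(u_j-v_j)\rangle}4
\ge\frac12\Big(\frac{1+c_j}{1+s}-\frac{1-c_j}{1-s}\Big).
\]
Integrating in $s$, we obtain
\[
\ln\det(I+M_g)\ge\frac12\sum_j\big[(1+c_j)\ln(1+g_j)+(1-c_j)\ln(1-g_j)\big]=\sum_j(c_jx_j-\ln\cosh x_j).
\]
If all $c_j=\pm1$, then $\eta_j=c_j\xi_j$, and both sides of (\ref{lap}) equal $-\frac12\sum_j\ln(1+c_jg_j)$.
\end{proof}

\subsection{Random reflections that imitate independence}

The equality case suggests taking $\eta$ to be a reflection of $\xi$. We choose the reflection at random, so that a test cannot exploit it. We also leave three directions uncoupled, which gives the mixture a density. For an $m\times m$ contraction $R$, we again write $\PP_R$ for the jointly Gaussian law of two standard vectors $\xi,\eta\in\RR^m$ with $\E[\xi\eta^\top]=R$.

\begin{lemma}\label{block}
Fix $\gamma\in[0,1)$. For $m$ large, put $p=\lfloor(1+\gamma)m/2\rfloor$ and $p'=m-p-3$. Let $\nu_m$ be the law of $R=O\,\mathrm{diag}(I_p,-I_{p'},0_3)\,O^\top$, where $O$ is a Haar orthogonal matrix. There is a function $\ell\ge0$ of $(\xi,\eta)$ such that:
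\begin{enumerate}
\item[(a)] $\E_R\ell=1$ for every such $R$, and $\int\E_R[\ell F]\,\nu_m(dR)=\E_0F$ for all bounded measurable $F$;
\item[(b)] $\PP_0\big(\ln\ell>\frac m2h(\gamma)+Cm^{2/3}\big)\le Ce^{-cm^{1/3}}$.
\end{enumerate}
Moreover, for each unit vector $g$ and $\delta>0$,
\begin{equation}\label{levy}
\nu_m\big(|\langle g,Rg\rangle-\gamma|>\delta+3/m\big)\le2e^{-cm\delta^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u=(\xi+\eta)/\sqrt2$, $v=(\xi-\eta)/\sqrt2$ and $G=(|u|^2,|v|^2,\langle u,v\rangle)$. Under $\PP_0$, $G$ has density $w_m$. Under $\PP_R$, the vectors $u,v$ are independent with covariances $I+R$ and $I-R$. In an eigenbasis of $R$ we see that $G$ is the sum of $(2\chi^2_p,2\chi^2_{p'},0)$ and a vector of density $w_3$, all three pieces being independent. The density of $G$ is therefore the same for every $O$, namely
\begin{equation}\label{conv}
\bar w(x,y,z)=\iint d_p(x-s)\,d_{p'}(y-t)\,w_3(s,t,z)\,ds\,dt,\qquad
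d_p(s)=\frac{s^{p/2-1}e^{-s/4}}{4^{p/2}\Gamma(p/2)}\one_{\{s>0\}} .
\end{equation}
It is positive on the cone in (\ref{wishart}). Set $\ell=w_m(G)/\bar w(G)$ on that cone, and $\ell=0$ elsewhere. Then $\E_R\ell=1$.

The probability measure $\ell\int\PP_R\,\nu_m(dR)$ is invariant under simultaneous orthogonal transformations of $\xi$ and $\eta$, and gives $G$ the density $w_m$. The same is true of $\PP_0$. Since $G$ determines the orbit of $(\xi,\eta)$, the two measures coincide. This proves (a).

For (b), Bernstein's inequality shows that, outside an event of $\PP_0$-probability at most $Ce^{-cm^{1/3}}$, the vector $G=(x,y,z)$ satisfies $|x-m|,|y-m|,|z|\le m^{2/3}$. Restrict the integral (\ref{conv}) to $s,t\in(m^{2/3},m^{2/3}+1)$. There $st>z^2$, so $w_3(s,t,z)\ge e^{-m^{2/3}-1}/(4\pi)$. By Stirling's formula, uniformly over $|s'-m|\le3m^{2/3}$,
\[
\ln d_p(s')=\frac p2\ln\frac m{2p}+\frac p2-\frac m4+O(m^{2/3})
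=\frac m4\big[\gamma-(1+\gamma)\ln(1+\gamma)\big]+O(m^{2/3}).
\]
The same holds for $d_{p'}$ with $-\gamma$ in place of $\gamma$. Thus $\ln\bar w(G)\ge-\frac m2h(\gamma)-Cm^{2/3}$. Also $w_m\le((m-3)/e)^{m-3}/(m-2)!\le1$, and (b) follows.

Finally, $\langle g,Rg\rangle$ is a $2$-Lipschitz function of the uniform unit vector $O^\top g$. Its mean $(p-p')/m$ is within $3/m$ of $\gamma$. This gives (\ref{levy}).
\end{proof}

We now place one random reflection on each band of frequencies.

\begin{proposition}\label{mixture}
Fix $r\in(0,1)$ and $\varepsilon>0$. There are $t_0,T_0,c>0$ with the following property. For every $T\ge T_0$ there exist a probability measure $\nu$ on a compact set of contractions of $\mathcal H$, a closed subset $\mathcal G$, and a function $\ell\ge0$ of the two paths, such that:
\begin{enumerate}
\item[(a)] $\E_R\ell=1$ for every $R$ in the support of $\nu$, and $\int\E_R[\ell F]\,\nu(dR)=\E_0F$ for all bounded measurable $F$;
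\item[(b)] $\nu(\mathcal G^c)+\PP_0\big(\ln\ell>(J(r)+\varepsilon)T\big)\le e^{-cT^{1/3}}$;
\item[(c)] if $R\in\mathcal G$, then $\bar\rho(\PP_R)\ge r$, and $\E_R[X_1(t)X_2(t)]\ge r/2$ for all $t\in[t_0,T]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $r'\in(r,1)$ with $J(r')<J(r)+\varepsilon/2$. Approximate $\tanh(\lambda_{r'}f)$ from below by a step function $\gamma=\sum_{j=1}^B\gamma_j\one_{I_j}$, where $0\le\gamma_j<1$ and $I_j=\{(j-1)\Delta\le|\omega|<j\Delta\}$. Since $h$ increases on $[0,1)$, Lemma \ref{exponents}(i) lets us fix $\Delta$, $B$ and $\delta>0$ so that
\begin{equation}\label{step}
\frac1{2\pi}\int\gamma f=\frac r2+4\delta,\qquad\frac1{4\pi}\int h(\gamma)\le J(r)+\frac\varepsilon2 .
\end{equation}

Let $\mathcal H_j$ be the span of the $e_n$ with $\omega_n\in I_j$. Its dimension is $m_j=\Delta T/\pi+O(1)$. Under $\nu$, let $R$ act on the spaces $\mathcal H_j$ by independent matrices from Lemma \ref{block}, with parameters $(\gamma_j,m_j)$, and let $R$ vanish on the orthogonal complement of their sum. Let $\ell$ be the product of the corresponding functions $\ell_j$ of the coefficients $W_1(e_n),W_2(e_n)$, $\omega_n\in I_j$.

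Under $\PP_R$ and under $\PP_0$, the $B$ groups of coefficients and the group of remaining coefficients are independent. The last group has the same law under both. Hence (a) follows from Lemma \ref{block}(a) and Fubini's theorem. By (\ref{step}),
\[
\sum_j\frac{m_j}2h(\gamma_j)\le\Big(J(r)+\frac\varepsilon2\Big)T+O(1).
\]
So Lemma \ref{block}(b) gives $\PP_0(\ln\ell>(J(r)+\varepsilon)T)\le Ce^{-cT^{1/3}}$ for large $T$.

Define $\bar R$ by $\bar Re_n=\gamma(\omega_n)e_n$. By Lemma \ref{spectral}(iii), there is $t_0$ such that $\langle\psi_t,\bar R\psi_t\rangle\ge r/2+3\delta$ for $t_0\le t\le T$. Applying (\ref{levy}) to the normalized projections of $\psi_t$ on the $\mathcal H_j$ gives, for each $t$,
\[
\nu\big(|\langle\psi_t,(R-\bar R)\psi_t\rangle|>\delta\big)\le Ce^{-cT}.
\]
By (\ref{psi}), $|\langle\psi_t,R\psi_t\rangle-\langle\psi_s,R\psi_s\rangle|\le2\sqrt{|t-s|}$. A union bound over a grid of mesh $\delta^2/4$ shows that
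\[
\mathcal G=\{R:\ \langle\psi_t,R\psi_t\rangle\ge r/2+\delta\text{ for all }t\in[t_0,T]\}
\]
satisfies $\nu(\mathcal G^c)\le CTe^{-cT}$. This proves (b), after adjusting $c$ and $T_0$. For $R\in\mathcal G$, (\ref{psi}) gives $\E_RY_{12}\ge(r/2+\delta)T-O(1)$, which exceeds $r\tr K$ for large $T$. This proves (c).
\end{proof}

\section{Statistical applications: exact exponents of the Type-II error}\label{testing}

\subsection{Testing independence of $X_1$ and $X_2$: the best possible power}

For $\theta=1$ and $\lambda>0$, define
\[
S_\lambda=\sum_{n\in\mathbb Z}\tanh(\lambda f_n)\,W_1(e_n)W_2(e_n),\qquad v_\lambda=\E_0[S_\lambda^2]=\sum_n\tanh^2(\lambda f_n).
\]
Let $\lambda^{(1)},\lambda^{(2)},\dots$ enumerate the positive rationals. The test $\varphi^*$ rejects $H_0$ when
\[
|S_{\lambda^{(i)}}|>\frac{2^i}\alpha\sqrt{v_{\lambda^{(i)}}}\quad\text{for some }i\ge1 .
\]
For general $\theta$ it is applied to the rescaled paths. It does not depend on $r$, and by Markov's inequality its level is at most $\alpha$ for every $T$.

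\begin{theorem}\label{main}
For fixed $\theta>0$ and $\alpha,r\in(0,1)$,
\[
\lim_{T\to\infty}\frac{\ln\beta_T^*(r)}{\theta T}=\lim_{T\to\infty}\frac{\ln\beta_T(\varphi^*,r)}{\theta T}=-J(r).
\]
Both limits are unchanged if $\mathcal A_T(r)$ is replaced by $\mathcal A'_T(r)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\PP_R\in\mathcal A_T(r)$. Replacing $X_2$ by $-X_2$ does not change $\varphi^*$, so we may assume $\bar\rho(\PP_R)\ge r$. By Lemma \ref{spectral},
\begin{equation}\label{constraint}
\sum_nf_n\langle e_n,Re_n\rangle\ge\frac{rT}2-O(1).
\end{equation}
Let $J(r,\lambda)$ be the quantity maximized in the definition of $J(r)$. Proposition \ref{laplace} with $x_n=\lambda f_n$, together with (\ref{constraint}) and (\ref{riemann}), gives
\[
\ln\E_R\,e^{-S_\lambda/2}\le-TJ(r,\lambda)+O(1).
\]
Fix a rational $\lambda>0$. Since $v_\lambda=O(1+T)$, acceptance by $\varphi^*$ forces $S_\lambda\le C\sqrt T$ for $T\ge1$. By Markov's inequality,
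\[
\ln\beta_T(\varphi^*,r)\le-TJ(r,\lambda)+O(\sqrt T).
\]
Divide by $T$, let $T\to\infty$, and take the supremum of the continuous function $J(r,\cdot)$ over the rationals.

\emph{Lower bound.} Take $\nu,\mathcal G,\ell$ from Proposition \ref{mixture}. For any test $\varphi$ of level $\alpha$ and any real $s$, property (a) gives
\begin{align}
\sup_{R\in\mathcal G}\E_R[1-\varphi]
&\ge e^{-s}\int_{\mathcal G}\E_R\big[\ell\,(1-\varphi)\one_{\{\ell\le e^s\}}\big]\,\nu(dR)\notag\\
&\ge e^{-s}\Big(\E_0\big[(1-\varphi)\one_{\{\ell\le e^s\}}\big]-\nu(\mathcal G^c)\Big)\notag\\
&\ge e^{-s}\big(1-\alpha-\PP_0(\ln\ell>s)-\nu(\mathcal G^c)\big).\label{change}
\end{align}
With $s=(J(r)+\varepsilon)T$, the last bracket tends to $1-\alpha$ by (b). By (c) and $\E[X_i(t)^2]\le1/2$, the couplings indexed by $\mathcal G$ belong to $\mathcal A'_T(r)$ for large $T$. Letting $\varepsilon\to0$ completes the proof for both classes.
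\end{proof}

\begin{remark}
Joint Gaussianity cannot be dropped. Let the paths be equal with probability $r$, and independent otherwise. This law has OU marginals and correlation $r$ at all positive times, yet every test of level $\alpha$ has Type-II error at least $(1-r)(1-\alpha)$.
\end{remark}

\subsection{The tests based on $\rho(T)$ and on its numerator}\label{secyule}

\begin{theorem}\label{yule}
For fixed $\theta,q>0$ and $r\in(0,1)$,
\[
\lim_{T\to\infty}\frac{\ln\beta_T(\varphi_{\rm cor},r)}{\theta T}=\lim_{T\to\infty}\frac{\ln\beta_T(\varphi_{\rm num},r)}{\theta T}=-J_Y(r).
\]
Both limits are unchanged if $\mathcal A_T(r)$ is replaced by $\mathcal A'_T(r)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} As before, assume $\bar\rho(\PP_R)\ge r$. Write $a=a_r$ and $\mu=\mu_r$. In an eigenbasis of $K$ we have $Y_{12}=\sum_l\kappa_l\xi_l\eta_l$. The correlations $c_l=\E_R[\xi_l\eta_l]$ lie in $[-1,1]$ and satisfy $\sum_l\kappa_l(c_l-r)\ge0$. Apply Proposition \ref{laplace} with $x_l=\artanh(a\kappa_l)$, and add the nonnegative quantity $\frac\mu2\sum_l\kappa_l(c_l-r)$ to its right side. This gives
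\[
\ln\E_R\,e^{-aY_{12}/2}\le\frac12\sum_lF(\kappa_l),\qquad
F(x)=-\tfrac12\ln(1-a^2x^2)+|\mu x-\artanh(ax)|-\mu rx .
\]
By Lemma \ref{exponents}(ii),
\[
F(f)=-\ln(1+a\sigma_rf)+\mu(\sigma_r-r)f,
\]
and the last term has integral zero. Lemma \ref{spectral}(i) then yields
\begin{equation}\label{lapY}
\ln\E_R\,e^{-aY_{12}/2}\le-TJ_Y(r)+O(1).
\end{equation}
For $T\ge1$, both acceptance regions lie in $\{Y_{12}\le qT^{3/4}\}\cup\{\max_iY_{ii}>T^{5/4}\}$. By (\ref{lapY}), the first event has probability at most $\exp\{-TJ_Y(r)+O(T^{3/4})\}$. The second has probability at most $2\exp\{(T-T^{5/4})/4\}$, because
\[
\E\,e^{Y_{ii}/4}=\prod_l(1-\kappa_l/2)^{-1/2}\le e^{\tr K/2}\le e^{T/4}.
\]

\emph{Lower bound.} Fix $r'\in(r,1)$, and now write $a=a_{r'}$ and $s_n=\sigma_{r'}(\omega_n)$. Let $Re_n=s_ne_n$. In words, the second noise is the first one with its low frequencies reversed in sign. By Lemma \ref{spectral}, (\ref{riemann}) and $\int\sigma_{r'}f=\pi r'$, we have $\PP_R\in\mathcal A'_T(r)$ for large $T$.

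Put $\xi_n=W_1(e_n)$ and $Q=Q_{12}(K^\circ)=\sum_ns_nf_n\xi_n^2$. By (\ref{riemann}),
\[
Z:=\E_R\,e^{-aQ/2}=\prod_n(1+as_nf_n)^{-1/2}=e^{-TJ_Y(r')+O(1)}.
\]
Let $d\tilde\PP=Z^{-1}e^{-aQ/2}d\PP_R$. Under $\tilde\PP$ the $\xi_n$ are independent centered Gaussian variables, with variances $(1+as_nf_n)^{-1}\in[\frac12,\frac1{1-a}]$. Three facts follow.
\begin{itemize}
\item $Q$ is a sum of independent $\chi^2_1$ variables with the bounded weights $s_nf_n/(1+as_nf_n)$. By Lemma \ref{exponents}(ii) and (\ref{riemann}), the weights sum to $O(1)$, and their squares sum to $cT+O(1)$ with $c>0$. By Lyapunov's theorem, $Q/\sqrt T$ converges in law to a nondegenerate centered normal variable.
\item $Q_{11}(K^\circ)=Q_{22}(K^\circ)=\sum_nf_n\xi_n^2$ has mean at least $T/4-O(1)$ and variance $O(T)$.
\item $\tilde\E|Y_{ij}-Q_{ij}(K^\circ)|\le4/(1-a)$, since $K-K^\circ$ has rank at most $4$ and norm at most $1$.
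\end{itemize}
Hence, for large $T$, the event
\[
D=\{|Q|\le q\sqrt T/10,\ \ |Y_{12}|\le q\sqrt T/5,\ \ \min_iY_{ii}\ge T/5\}
\]
has $\tilde\PP$-probability bounded away from zero. Both tests accept on $D$, and
\[
\PP_R(D)=Z\,\tilde\E\big[e^{aQ/2}\one_D\big]\ge e^{-TJ_Y(r')-O(\sqrt T)} .
\]
Let $r'\downarrow r$ and use the continuity of $J_Y$.
\end{proof}

Up to a bounded term, $Y_{12}$ gives frequency $\omega$ the weight $f(\omega)$, and the worst coupling reverses the frequencies of greatest weight. The optimal statistic caps the weights by using $\tanh(\lambda f)$.

\subsection{An alternative stated on the driving noises}

The alternative in \cite{DEV} is phrased through the correlation of $W_1$ and $W_2$, and then realized by (\ref{narrow}). If we prescribe only the correlation of the noises at equal times $t\ge1$, the optimal rate is polynomial.

\begin{corollary}\label{noises}
Fix $\alpha,r\in(0,1)$. Let $\beta_T^W(r)$ be the minimax Type-II error at level $\alpha$ against the Gaussian couplings with $\corr(W_1(t),W_2(t))\ge r$ for all $t\in[1,T]$. Then, as $T\to\infty$,
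\[
\beta_T^W(r)=T^{-J(r)/2+o(1)}.
\]
In particular, if $r\le0.85$, no test of level $\alpha$ has Type-II error $O(T^{-1/4})$ uniformly over this class.
\end{corollary}

\begin{proof}
Put $L=\frac12\ln T$. Observing $X_i$ is equivalent to observing the Lamperti transform $Z_i(s)=e^{-s}W_i(e^{2s})/\sqrt2$, $s\le L$. This is a stationary OU process with drift $1$ and variance $1/2$. The condition on the noises becomes $\E[Z_1(s)Z_2(s)]\ge r/2$ for $s\in[0,L]$.

The processes $Z_i(s)-e^{-s}Z_i(0)$, $0\le s\le L$, form a Gaussian coupling of (\ref{OU}) with $\theta=1$. Their covariance at time $s$ is at least $r/2-\frac32e^{-s}$, so their mean correlation is at least $r-O(1/L)$. Theorem \ref{main} and the continuity of $J$ give the upper bound.

For the lower bound, apply Proposition \ref{mixture} with horizon $L+t_0$, and let $(X_1',X_2')$ have law $\PP_R$. On $(-\infty,-t_0]$, take $Z_1,Z_2$ to be independent stationary OU processes, independent of $(X_1',X_2')$. Continue them by
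\[
Z_i(s)=e^{-(s+t_0)}Z_i(-t_0)+X_i'(s+t_0),\qquad-t_0\le s\le L .
\]
For $R=0$ this gives the null law. For $R\in\mathcal G$ it gives a member of the alternative, by (c). Averaging a test of level $\alpha$ over the paths before time $-t_0$ yields a test of level $\alpha$ for $(X_1',X_2')$. So (\ref{change}) gives $\beta_T^W(r)\ge c\,e^{-(J(r)+\varepsilon)L}$.

Finally, Lemma \ref{exponents}(iii) gives $J(r)<0.47$ for $r\le0.85$.
\end{proof}

\section{Future directions and an application}\label{future}

\subsection{Future directions}

The couplings of Proposition \ref{mixture} need not be jointly stationary, nor adapted to a common Brownian filtration. Under either restriction the upper bound of Theorem \ref{main} still holds, but we make no claim that it is sharp. We have also not determined the second-order term of $\ln\beta_T^*(r)$, or the effect of an unknown $\theta$. Proposition \ref{laplace} and Lemma \ref{block} do not involve the OU covariance, so a formula like (\ref{J}) should hold for other spectral densities.

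\subsection{An application: the stochastic heat equation}

As in \cite{DEV}, let $U_1,U_2$ solve $dU=\partial_{xx}^2U\,dt+dW$ on $[0,\pi]$, with space-time white noise and zero initial and boundary values. For each $i$, the coefficients $u_{k,i}$ of $U_i$ in the basis $\sqrt{2/\pi}\sin(kx)$ are independent solutions of (\ref{OU}) with $\theta=k^2$. We observe them for $k\le N$ and $t\le T$.

The null hypothesis is that the two fields are independent. The alternative consists of all jointly Gaussian laws with these two marginals under which every pair $(u_{k,1},u_{k,2})$, $k\le N$, has mean correlation at least $r$ in absolute value. The signs may depend on $k$, and $u_{k,1}$ may be correlated with $u_{k',2}$ for $k'\ne k$. Let $\beta^*_{T,N}(r)$ be the minimax Type-II error at level $\alpha$.

\begin{theorem}\label{heat}
Fix $\alpha,r\in(0,1)$. Suppose that $N$ is fixed and $T\to\infty$, or that $T>0$ is fixed and $N\to\infty$, or that both tend to infinity. Then
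\[
\ln\beta^*_{T,N}(r)=-(J(r)+o(1))\,\Theta,\qquad\Theta=T\sum_{k=1}^Nk^2 .
\]
\end{theorem}

\begin{proof}
Rescale the $k$th pair to drift $1$ and horizon $k^2T$. Let $S_{\lambda,k}$ and $v_{\lambda,k}$ be its statistic and null variance. Reject when
\[
\sum_{k\le N}|S_{\lambda^{(i)},k}|>\frac{2^i}\alpha\sum_{k\le N}\sqrt{v_{\lambda^{(i)},k}}\quad\text{for some }i\ge1 .
\]
This test has level at most $\alpha$. Changing the signs of some of the $u_{k,2}$ preserves the test and the alternative, so we may assume that all mean correlations are at least $r$. Apply Proposition \ref{laplace} to the coefficients indexed by all pairs $(k,n)$ at once. Using (\ref{constraint}) for each $k$, we get
\[
\ln\E\exp\Big(-\frac12\sum_{k\le N}S_{\lambda,k}\Big)\le-J(r,\lambda)\Theta+O(N).
\]
For fixed $i$ the threshold is $O(N+N^2\sqrt T)$. This is $o(\Theta)$, since $N^2T\to\infty$ in all three cases. The upper bound follows as in Theorem \ref{main}.

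For the lower bound, fix $\varepsilon>0$ and take $T_0,c$ from Proposition \ref{mixture}. Choose $k_0\ge0$ such that $k^2T\ge T_0$ for $k>k_0$, and
\[
\sum_{k>k_0}e^{-c(k^2T)^{1/3}}\le\frac{1-\alpha}4 .
\]
If $T\to\infty$ we can eventually take $k_0=0$. If $T$ is fixed, so is $k_0$. For $k_0<k\le N$, take $(\nu_k,\mathcal G_k,\ell_k)$ from Proposition \ref{mixture} with horizon $k^2T$.

For $k\le k_0$, let $R_k$ be $(1+r)/2$ times the projection on finitely many eigenvectors of the corresponding operator $K$, enough of them that $\bar\rho(\PP_{R_k})\ge r$. Then $\PP_{R_k}$ is equivalent to $\PP_0$. Let $\nu_k$ be the point mass at $R_k$, let $\mathcal G_k=\{R_k\}$, and let $\ell_k=d\PP_0/d\PP_{R_k}$. Choose a constant $C_0$ with $\PP_0(\sum_{k\le k_0}\ln\ell_k>C_0)\le(1-\alpha)/4$.

Couple the $N$ pairs independently, and take the products of the $\nu_k$, of the $\mathcal G_k$ and of the $\ell_k$. Property (a) passes to products, and every coupling in $\prod_k\mathcal G_k$ belongs to the alternative. So (\ref{change}) with $s=(J(r)+\varepsilon)\Theta+C_0$, and a union bound, give
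\[
\beta^*_{T,N}(r)\ge\frac{1-\alpha}2\,e^{-(J(r)+\varepsilon)\Theta-C_0}.\qedhere
\]
\end{proof}

Theorem \ref{heat} covers the three asymptotic scenarios listed in \cite{DEV}. For this alternative, the $k$th mode adds $k^2J(r)T$ to the optimal exponent, to first order.

\begin{remark}
This gain requires the high modes to be correlated. Let $Y_{ij,k}$ be the statistics of the $k$th pair, and suppose only that $\sum_k\E Y_{12,k}\ge r\sum_k\E Y_{11,k}$, with $r<6/\pi^2$. Since $\E Y_{11,k}\le T/(2k^2)$, this holds for large $T$ when the first pair has mean correlation at least some $r'>\pi^2r/6$ and all other modes are uncoupled. By the lower bound in Theorem \ref{main}, the minimax error is then at least $\exp\{-(J(\pi^2r/6)+o(1))T\}$, however many modes are observed.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{spectral}]
Young's inequality gives $\|V\|\le1$, so $0\le K\le I$. The solution of $x'=-x+g$ with $x(0)=x(T)$ is
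\[
V^\circ g(t)=Vg(t)+e^{-t}\frac{Vg(T)}{1-e^{-T}} .
\]
The operator $V^\circ$ multiplies $e^{i\omega_nt}$ by $(1+i\omega_n)^{-1}$, so $(V^\circ)^*V^\circ=K^\circ$. The operator $A=\Pi V-V^\circ$ has rank at most $2$. Hence $K-K^\circ=(V^\circ)^*A+A^*\Pi V$ has rank at most $4$. Its norm is at most $1$, because $K$ and $K^\circ$ both lie between $0$ and $I$. Its trace norm is thus at most $4$, which gives (ii).

By the Lidskii-Mirsky inequality \cite[Chapter 1]{Si}, the $\ell^1$ distance between the decreasing eigenvalue sequences of two positive trace-class operators is at most the trace norm of their difference. So $\sum_lF(\kappa_l)=\sum_nF(f_n)+O(1)$, and (\ref{riemann}) gives (i).

For (iii), we have $\int_0^T\psi_t(s)e^{i\omega s}ds=(e^{i\omega t}-e^{-t})/(1+i\omega)$. Grouping $n$ with $-n$,
\[
\langle\psi_t,R\psi_t\rangle=\frac1T\sum_n\gamma(\omega_n)f_n\,|e^{i\omega_nt}-e^{-t}|^2 .
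\]
The last factor is within $3e^{-t}$ of $1$, and (\ref{riemann}) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exponents}]
We use $\int f=\pi$ and $\int f^2=\pi/2$.

(i) The function $\lambda\mapsto\int f\tanh(\lambda f)$ increases continuously and strictly from $0$ to $\pi$. So the concave function $J(r,\cdot)$ has the unique critical point $\lambda_r$. Its value there follows from $h(\tanh x)=x\tanh x-\ln\cosh x$.

(ii) We have $\int\sigma_rf=\pi-4\arctan b_r=\pi r$. The function $a\mapsto\int\ln(1+a\sigma_rf)$ is concave, with derivative $\pi r>0$ at $0$. Its derivative tends to $-\infty$ as $a\uparrow1$, because $f/(1-f)=\omega^{-2}$ is not integrable near $0$. The maximum is therefore interior and positive. Since $\artanh(a_rx)/x$ is strictly increasing on $(0,1]$, we can take $\mu_r=\artanh(a_rf(b_r))/f(b_r)$.

(iii) $J$ is finite and convex on $(0,1)$, hence continuous. The integral defining $J_Y$ is jointly continuous in $(a,r)$, by domination with $\ln(1+\omega^{-2})$, so $J_Y$ is continuous.

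Put $\gamma=\tanh(\lambda_rf)$ and $x=\artanh(a_rf)$. Since $\int(\gamma-\sigma_r)f=0$ and $|\gamma|<1$, part (ii) gives
\[
\int(\gamma-\sigma_r)x=\int(\sigma_r-\gamma)(\mu_rf-x)>0 .
\]
Consequently
\[
4\pi J_Y(r)=\int(\sigma_rx-\ln\cosh x)<\int(\gamma x-\ln\cosh x)\le\int h(\gamma)=4\pi J(r).
\]
Let $\Omega=\tan(\pi r/2)$, so that $\int_{-\Omega}^{\Omega}f=\pi r$. Using $\ln\cosh y\ge y-\ln2$ on $[-\Omega,\Omega]$ and $\ln\cosh y\ge0$ elsewhere, we get $4\pi J(r)\le2\Omega\ln2$.

(iv) As $r\to0$, part (i) gives $\lambda_r\sim2r$. Since $h(\gamma)\sim\gamma^2/2$ at $0$, we get $J(r)\sim\lambda_r^2/16\sim r^2/4$. Taking $a=2r$ gives $J_Y(r)\ge r^2/4-O(r^3)$, and $J_Y<J$ gives the matching bound. For every $r$,
\[
4\pi J_Y(r)<\int\ln(1+f)=2\pi(\sqrt2-1).
\]
Finally let $\Psi(y)=y-\ln\cosh y$, which is increasing and at most $\min(y,\ln2)$ on $[0,\infty)$. Then
\[
4\pi J(r)=\max_{\lambda\ge0}\Big[\int\Psi(\lambda f)-\pi(1-r)\lambda\Big].
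\]
The substitution $\omega=\sqrt\lambda\,y$ shows that $\lambda^{-1/2}\int\Psi(\lambda f)$ increases to $A_0=\int_\RR\Psi(y^{-2})\,dy\in(0,\infty)$ as $\lambda\to\infty$. Thus $4\pi J(r)\le A_0^2/(4\pi(1-r))$. The choice $\sqrt\lambda=A_0/(2\pi(1-r))$ attains this bound asymptotically, so $(1-r)J(r)\to A_0^2/(16\pi^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} B. Bercu and A. Rouault. Sharp large deviations for the Ornstein-Uhlenbeck process. \emph{Theory Probab. Appl.} 46 (2002), 1--19.

\bibitem{Bo} E. Boguslavskaya. Testing independence from one pair of paths. arXiv:2612.50788.

\bibitem{BD} W. Bryc and A. Dembo. Large deviations for quadratic functionals of Gaussian processes. \emph{J. Theoret. Probab.} 10 (1997), 307--332.

\bibitem{Bu} M. V. Burnashev. On minimax detection of Gaussian stochastic sequences and Gaussian stationary signals. arXiv:2104.06355.

\bibitem{DEV} S. Douissi, P. Ernst and F. Viens. Asymptotics of Yule's nonsense correlation for Ornstein-Uhlenbeck paths: The correlated case. arXiv:2504.17175.

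\bibitem{DSV} S. Douissi, K. Es-Sebaiy and F. Viens. Asymptotics of Yule's nonsense correlation for Ornstein-Uhlenbeck paths: A Wiener chaos approach. \emph{Electron. J. Stat.} 16 (2022).

\bibitem{EH} P. A. Ernst and D. Huang. Exact and asymptotic distribution theory for the empirical correlation of two AR(1) processes with Gaussian increments. arXiv:2310.08575.

\bibitem{ERZ} P. A. Ernst, L. C. G. Rogers and Q. Zhou. Yule's ``nonsense correlation'': moments and density. \emph{Bernoulli} 31 (2025).

\bibitem{ESW} P. A. Ernst, L. A. Shepp and A. J. Wyner. Yule's ``nonsense correlation'' solved! \emph{Ann. Statist.} 45 (2017), 1789--1809.

\bibitem{FS} F.-W. Fu and S.-Y. Shen. Hypothesis testing for arbitrarily varying source with exponential-type constraint. \emph{IEEE Trans. Inform. Theory} 44 (1998), 892--895.

\bibitem{Mu} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

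\bibitem{RISW} A. Ramdas, D. Isenberg, A. Singh and L. Wasserman. Minimax lower bounds for linear independence testing. arXiv:1601.06259.

\bibitem{Si} B. Simon. \emph{Trace Ideals and Their Applications}, 2nd edition. American Mathematical Society, 2005.

\bibitem{TZ} T. Truong and M. Zani. Sharp large deviations for empirical correlation coefficients. arXiv:1909.05570.

\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YZ} S. Yao and Y. Zhou. A spectral boundary for independence learnability. arXiv:2610.38999.

\bibitem{ZP} W. Zhang and H. V. Poor. On minimax robust detection of stationary Gaussian signals in white Gaussian noise. arXiv:1004.5479.

\end{thebibliography}

\end{document}
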